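\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp thresholds for learning manifold heat kernels\\ in relative error from graph transition matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Powers of the Gaussian graph transition matrix on $N$ random samples give an estimator $\hat H_n$ of the heat kernel $\HH_t$ of an unknown closed $d$-dimensional manifold, where $\sigma$ is the bandwidth and $t=n\sigma^2$. Geometric applications use logarithms and ratios of its entries, so they need relative accuracy where the kernel is exponentially small. We determine exactly when this accuracy holds. Suppose that $1/\sigma$ and $N\sigma^d$ grow faster than every power of $\log N$. Then $\hat H_n/\HH_t\to1$ uniformly over all pairs of points, cut locus included, if and only if $n^3\sigma^2\to\infty$ and $\min\{n,1/t\}=o(N\sigma^d)$. At the two thresholds we compute the limit of the ratio: extrinsic curvature amplifies the kernel and random sampling attenuates it, each by an explicit integral along the minimizing geodesic. We also bound $\log(\hat H_n/\HH_t)$ at all times simultaneously, which yields Varadhan's formula on the sampled graph with a rate.
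\end{abstract}

\section{Introduction}

\paragraph{Overview}
Let $x_1,\dots,x_N$ be i.i.d.\ samples on an unknown closed $d$-dimensional submanifold $\M$ of Euclidean space. Let $\tilde P$ be the density corrected transition matrix built from a Gaussian kernel of bandwidth $\sigma$ \cite{CL}. Cheng and Wu \cite{CW} proved that $\tilde P^nf$ approximates $Q_tf=e^{t\Delta}f$ at time $t=n\sigma^2$ for every bounded $f$. Their starting point is that one Gaussian step is close to the heat kernel itself, so that the generator can be bypassed. They also proposed an estimator $\hat H_n$ of the heat kernel $\HH_t$, which is $\tilde P^n$ up to diagonal factors, and left its entrywise analysis open.

Much of the geometry is stored in the tail of the heat kernel. By Varadhan's formula \cite{Var}, $-4t\log\HH_t(x,y)\to d_\M(x,y)^2$ as $t\to0$. This underlies heat-based methods for distances \cite{Crane}, embeddings \cite{HeatGeo,Rola} and optimal transport \cite{Sol,Sink}. Logarithms of graph transition probabilities are also used in \cite{PHATE}. An additive error bound says little about such uses. If $x\neq y$ are fixed and $t\ll1/\log N$, then $\HH_t(x,y)$ is smaller than every power of $1/N$, and the zero estimator has negligible additive error. The relevant question is whether
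\begin{equation}\label{eq:goal}
\max_{1\le i,j\le N}\Big|\frac{\hat H_n(x_i,x_j)}{\HH_t(x_i,x_j)}-1\Big|\longrightarrow0\quad\text{in probability}.
\end{equation}
This asks the graph walk to reproduce the large deviations of Brownian motion, together with their prefactors.

\paragraph{Main results}
We assume that the sampling density $p$ is positive and $C^2$, and that $1/\sigma$ and $N\sigma^d$ grow faster than every power of $\log N$. This covers every bandwidth $\sigma=N^{-a}$ with $0<a<1/d$. Theorem \ref{thm:iff} states that, for any sequence $n=n(N)\ge1$,
\begin{equation}\label{eq:iff}
\text{\eqref{eq:goal} holds}\quad\Longleftrightarrow\quad
n^3\sigma^2\to\infty\quad\text{and}\quad\frac{\min\{n,1/t\}}{N\sigma^d}\to0 .
\end{equation}
Neither condition contains a logarithm. If $N\sigma^{d+1}\to\infty$, the estimator is accurate at all times $t\gg\sigma^{4/3}$. If $N\sigma^{d+1}$ is bounded, it fails throughout the window $N\sigma^{d+2}\lesssim t\lesssim1/(N\sigma^d)$. It can therefore be accurate at short times and at long times, but not in between. At time $t=N^{-a}$, $a>0$, some bandwidth achieves \eqref{eq:goal} exactly when $a<4/(3d+2)$.

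Theorem \ref{thm:limit} describes the failure. Let $r=d_\M(x,y)$, let $\gamma$ be the minimizing geodesic, and write $\langle\cdot\rangle_\gamma$ for the average along $\gamma$. Off the cut locus, and as long as both terms on the right stay bounded,
\begin{equation}\label{eq:limit}
\log\frac{\hat H_n(x,y)}{\HH_t(x,y)}
=\frac{r^4}{48\,n^3\sigma^2}\big\langle|\II(e,e)|^2\big\rangle_\gamma
-\frac{n}{N\sigma^d}\,\Psi\Big(\frac r{n\sigma}\Big)\Big\langle\frac1p\Big\rangle_\gamma+o(1).
\end{equation}
Here $\II$ is the second fundamental form, $e$ is the unit tangent of $\gamma$, and
\begin{equation}\label{eq:Psi}
\Psi(v)=\sum_{j\ge1}\int_{\R^d}(1-e^{-|\theta|^2})^4\,e^{-j|\theta|^2}\big(1-\cos(jv\theta_1)\big)\frac{d\theta}{(2\pi)^d}\asymp\min\{1,v^2\}.
\end{equation}
The effect of sampling is thus deterministic in the limit, and it always lowers the kernel.

Both results rest on Theorem \ref{thm:bound}, which bounds $\log(\hat H_n/\HH_t)$ simultaneously for all $n\ge1$ and all $x,y\in\M$, on either side of the thresholds. It implies that $-4t\log\hat H_n\to d_\M^2$ uniformly whenever $n\to\infty$ and $t\to0$. It also improves the semigroup rate $N^{-2/(d+6)}$ of \cite{CW} to $N^{-2/(d+4)}$, up to logarithms and uniformly in time. The sharpness claims concern the estimator $\hat H_n$; they are not minimax statements.

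\paragraph{Notation}
Throughout,
\[
\e=\sigma^2,\qquad k=N\sigma^d,\qquad\Lambda=\log N,\qquad\eta=\sqrt{\Lambda/k},\qquad\rho=\sigma\eta+\e .
\]
To a triple $(n,x,y)$ we attach $t=n\e$, $r=d_\M(x,y)$, and
\[
v=\frac r{n\sigma},\qquad n_*=\min\Big\{n,\frac{r^2}t\Big\}=n\min\{1,v^2\},\qquad
\alpha=\frac{r^4}{n^3\sigma^2}=tv^4,\qquad\beta=\frac{n_*}k .
\]
Note that $n_*\le r/\sigma$. In a bound on a kernel, $r$ is the distance between its two arguments. Constants $c,C$ depend only on $(\M,p)$ and on parameters declared fixed, and $N$ is always large. A quantity is \emph{negligible} if it is $O(\Lambda^{-a})$ for every $a$.

Operators are identified with their kernels with respect to the volume measure $dV$, and inequalities between kernels are pointwise. For a measure $\omega$ we write $\omega(f)=\int f\,d\omega$ and $(A\omega B)(x,y)=\int A(x,z)B(z,y)\,\omega(dz)$. We abbreviate $Q=Q_\e$ and $S=Q_{\e/2}$.

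\subsection{Attempt by multiplying one-step errors}

One graph step has relative sampling error of order $\eta$. Multiplying $n$ such estimates gives the factor $e^{O(n\eta)}$, which is close to one only if $n^2\Lambda\ll k$. The true condition is $n_*\ll k$. Two cancellations account for the difference.

The first replaces $\eta$ by $\eta^2$. The ratio $\hat H_n/\HH_t$ is essentially the expectation of a product along a Brownian bridge. Because of the graph normalization, the leading sampling error is tested against a Laplacian of the bridge density. Hamilton's Harnack inequality bounds this Laplacian in $L^1$ for every bridge, however far apart its endpoints are. The first-order errors then sum to a martingale with small increments, up to a small remainder.

The second replaces $n$ by $r^2/t$. The graph walk is reversible and conserves mass, so its deviation from the heat flow is in divergence form. Such a perturbation accumulates at most logarithmically until the drift of the bridge is felt, which takes time $t^2/r^2$. There are $r^2/t$ blocks of that duration.

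These estimates also hold when the sampling noise is multiplied by a complex number. Cauchy's estimate then isolates the second-order term. Computing that term removes the logarithms and gives \eqref{eq:limit}.

\subsection{Related works}

\paragraph{Heat kernel estimation}
Additive error bounds were obtained from spectral convergence by Dunson, Wu and Wu \cite{DWW}. See \cite{LL,Poisson} for related estimates on graph heat kernels, and \cite{CW22,GLV} for spectral rates. Bounds on heat kernels of random geometric graphs that hold up to constants appear in \cite{GB,GTG}. To our knowledge, no earlier result gives \eqref{eq:goal} for any $t\ll1/\log N$.

\paragraph{Products of approximate heat kernels}
Without sampling, products of ambient Gaussian kernels were studied by Smolyanov, von Weizs\"acker and Wittich \cite{SWW}. Ludewig \cite[Theorem 1.3]{Lud} proved relative error bounds, valid across the cut locus, for convolutions of the intrinsic parametrix. That theorem is the closest deterministic analogue of Theorem \ref{thm:bound}.

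\paragraph{Borrowed techniques}
Lemma \ref{lem:K}(i) uses the computation behind Huisken's monotonicity formula \cite{Hui}; compare \cite{CLY}. The martingale step is a form of Gordin's method \cite{Gor}. Lemma \ref{lem:stab} uses Davies' exponential weights \cite{Dav}, and is a discrete-time analogue of Auscher's stability theorem for complex coefficients \cite{Aus}.

\section{Heat kernel approximation in relative error}

\subsection{Set-up and assumptions}

The following assumptions hold throughout.

\begin{assumption}
$\M$ is a compact connected $C^\infty$ submanifold of Euclidean space, without boundary and of dimension $d\ge1$.
\end{assumption}

\begin{assumption}
The samples $x_1,\dots,x_N$ are i.i.d.\ with law $p\,dV$, where $p\in C^2(\M)$ is positive.
\end{assumption}

\begin{assumption}\label{as:sigma}
The bandwidth $\sigma=\sigma(N)$ is such that $\sigma$ and $1/k$ are negligible.
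\end{assumption}

In particular $\eta$ and $\rho$ are negligible, $\sigma^{-d}\le N$, and $\e\ge N^{-2}$. Let
\[
K_u(x,y)=(4\pi u)^{-d/2}e^{-\|x-y\|^2/4u},\qquad K=K_\e,\qquad W_{ij}=K(x_i,x_j),
\]
where $\|\cdot\|$ is the ambient norm. With $D=\mathrm{diag}(W\mathbf 1)$ and $D_s=\mathrm{diag}(WD^{-1}\mathbf 1)$, the matrices of \cite{CW} are
\[
\tilde P=D_s^{-1}WD^{-1},\qquad\hat H_n=(WD^{-1}D_s^{-1})^{n-1}W=D_s\tilde P^nD .
\]
In terms of measures,
\begin{equation}\label{eq:def}
\mu=\frac1N\sum_i\delta_{x_i},\qquad\nu=\frac\mu{K\mu},\qquad s=K\nu,\qquad\omega=\frac\nu s,\qquad\hat H_n=K(\omega K)^{n-1}.
\end{equation}
The last formula agrees with the matrix on the samples and defines $\hat H_n$ on all of $\M\times\M$.

In the proofs we replace the sample by a Poisson process of intensity $Np\,dV$, keeping the factor $1/N$ in $\mu$. Conditioning on exactly $N$ points recovers the i.i.d.\ sample and multiplies failure probabilities by at most $3\sqrt N$. The stated probabilities in the theorems allow for this. The noise $\xi=\mu/p-dV$ satisfies
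\begin{equation}\label{eq:cov}
\E\,\xi(f)=0,\qquad\E\,\xi(f)\xi(f')=\frac1N\int\frac{ff'}p\,dV .
\end{equation}

\subsection{Manifold kernel estimates}

The classical heat kernel estimates that we use, and a small radius $r_0$, are recorded in Lemma \ref{lem:heat}. We first compare $K$ with $Q$.

\begin{lemma}\label{lem:K}
\begin{itemize}
\item[(i)] $K\ge e^{-C\e}Q$.
\item[(ii)] If $y=\exp_x(re)$ with $|e|=1$ and $r\le r_0$, then
\[
\log\frac{K(x,y)}{Q(x,y)}=\frac{r^4|\II_x(e,e)|^2}{48\e}+O\Big(\e+r^2+\frac{r^5}\e\Big).
\]
\item[(iii)] $|K-Q|\le C\e\,Q_{C\e}$, and $K\le e^{C\e\kappa^2}Q+e^{-\kappa}Q_{C\e}$ for every $\kappa\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\vec H=\Delta x$ be the mean curvature vector, and let $\perp$ denote the normal component at $x$. Direct differentiation gives
\[
\frac{(\partial_u-\Delta_x)K_u}{K_u}=\frac{\|(x-y)^\perp\|^2}{4u^2}+\frac{\langle\vec H,(x-y)^\perp\rangle}{2u}\ge-\frac{\|\vec H\|^2}4 .
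\]
Hence $e^{Cu}(Q_{\e-u}K_u)(x,y)$ is nondecreasing in $u\in(0,\e)$. Its limits at the endpoints are $Q(x,y)$ and $e^{C\e}K(x,y)$.

(ii) Combine Lemma \ref{lem:heat}(iv) with $\|x-y\|^2=r^2-\frac1{12}|\II_x(e,e)|^2r^4+O(r^5)$.

(iii) We have $|\log(K/Q)|\le C(\e+r^4/\e)$ everywhere. This follows from (ii) if $r\le r_0$, and from (i) and Lemma \ref{lem:heat}(i) otherwise. Since $\|x-y\|\ge cr$, we also have $K+Q\le Ce^{-cr^2/\e}Q_{C\e}$. The first claim now follows from $|K-Q|\le(K+Q)|\log(K/Q)|$. For the second, use the logarithmic bound where $r^2\le C'\kappa\e$ and the Gaussian bound elsewhere.
\end{proof}

For $x,y\in\M$ and $u,u'\ge\e/2$, the function
\[
b(z)=b^{x,y}_{u,u'}(z)=\frac{\HH_u(x,z)\HH_{u'}(z,y)}{\HH_{u+u'}(x,y)}
\]
is called a \emph{bridge density}, of \emph{scale} $h=\min\{u,u',1\}$. We allow $u'=\infty$, which gives $b=\HH_u(x,\cdot)$. Let $\|f\|_\circ=\|f\|_{L^1}+\sigma^d\|f\|_\infty$. The next lemma is uniform in the endpoints, and this is how the cut locus is handled.

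\begin{lemma}\label{lem:bridge}
Every bridge density satisfies
\[
b(z)\le C\sigma^{-d}\int_{B_\sigma(z)}b\,dV,\qquad\|(I-Q)b\|_\circ\le C\e/h .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:heat}(iii), $\nabla^2\log b\ge-C/h$. Thus
\[
b(\exp_zw)\ge b(z)\exp\big(\langle\nabla\log b(z),w\rangle-C|w|^2/h\big).
\]
Integrate over $|w|\le\varrho$, pair $w$ with $-w$, and use $\cosh a\ge(1+|a|)/2$. For $\varrho=\sigma$ and for $\varrho=c\sqrt h$ this gives
\[
\int_{B_\varrho(z)}b\,dV\ge c\varrho^d\big(b(z)+\varrho|\nabla b(z)|\big).
\]
The first choice proves the first claim. The second gives $\|\nabla b\|_\infty\le Ch^{-(d+1)/2}$, so that $\sigma^d\|(I-Q)b\|_\infty\le C(\e/h)^{(d+1)/2}\le C\e/h$. Finally, $\Delta b\ge b\,\Delta\log b\ge-Cb/h$ and $\int\Delta b\,dV=0$. Hence $\|\Delta b\|_{L^1}\le C/h$ and $\|(I-Q)b\|_{L^1}\le C\e/h$.
\end{proof}

\subsection{One-step analysis}

Put $\chi=(I-Q)^2\xi$ and $\|f\|_*=\sum_{j\le2d+2}\sigma^j\|\nabla^jf\|_\infty$.

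\begin{lemma}\label{lem:conc}
There is an event $\Omega$ of probability at least $1-N^{-40}$ on which $\frac12\le\mu(\M)\le2$ and, for all bridge densities $b$ and all smooth complex functions $f$,
\[
|\xi(bf)|\le C\eta\|f\|_*,\qquad|\chi(b)|\le C\eta\,\e/h,\qquad\|Q\mu/p-1-Q\xi\|_\infty\le C\rho .
\]
\end{lemma}

\begin{proof}
The kernel $\mathcal R=(I-\e\Delta)^{-d-1}=\frac1{d!}\int_0^\infty u^de^{-u}Q_{u\e}\,du$ satisfies $\mathcal R\le C\sigma^{-d}e^{-cr/\sigma}$ and $|\nabla\mathcal R|\le C\sigma^{-d-1}$, by Lemma \ref{lem:heat}. For fixed $\varphi$ and $A$, Bernstein's inequality gives $|\xi(\varphi)|\le C_A\eta\|\varphi\|_\circ$ with probability at least $1-N^{-A}$. Apply this to the families
\[
b\,\mathcal R(\cdot,w),\qquad(I-Q)^2b,\qquad\HH_\e(x,\cdot)\big(p/p(x)-1\big).
\]
In the supremum norm they are $N^C$-Lipschitz in the parameters $x,y,w,u,u'$. A time larger than $N$ can be replaced by $N$ at cost $e^{-cN}$. A union bound over a net of polynomial size therefore gives $|\xi(\varphi)|\le C\eta\|\varphi\|_\circ+N^{-10}$ for all members at once.

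The bound on $\chi(b)$ follows from Lemma \ref{lem:bridge}. The third family has norm $O(\sigma)$ and $Qp=p+O(\e)$, which gives the last bound. For the first, write $f=\mathcal Rf'$ with $\|f'\|_\infty\le C\|f\|_*$. Then $|\xi(bf)|\le\|f'\|_\infty\int|\xi(b\mathcal R(\cdot,w))|\,dV(w)$. By the first part of Lemma \ref{lem:bridge},
\[
\|b\mathcal R(\cdot,w)\|_\circ\le C\int b(z)\,\sigma^{-d}e^{-cd_\M(z,w)/\sigma}dV(z),
\]
and the right side has bounded integral in $w$.
\end{proof}

From now on we work on $\Omega$, except when taking expectations over the sample. We introduce an intrinsic model in which the noise has complex strength $\lambda$:
\begin{equation}\label{eq:model}
\nu_\lambda=\frac{dV+\lambda\xi}{1+\lambda Q\xi},\qquad\omega_\lambda=\frac{\nu_\lambda}{Q\nu_\lambda},\qquad\hat H^{(\lambda)}_n=Q(\omega_\lambda Q)^{n-1}.
\end{equation}
Note that $\hat H_n^{(0)}=\HH_t$, and that $\nu_1,\omega_1$ are positive measures on the sample.

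\begin{lemma}\label{lem:one}
For $|\lambda|\eta\le c$ these objects are analytic in $\lambda$, and for every bridge density
\[
\nu_\lambda(b)=1+O(|\lambda|\eta),\qquad\omega_\lambda(b)=1+\lambda\chi(b)+O(|\lambda|^2\eta^2).
\]
Moreover $\nu=(1+O(\rho))\nu_1$ and $\omega=(1+O(\rho))\omega_1$ at each sample point, and $s=1+O(\eta+\e)$.
\end{lemma}

\begin{proof}
We have $\|Sf\|_*\le C\|f\|_\infty$ and $\|ff'\|_*\le C\|f\|_*\|f'\|_*$. Lemma \ref{lem:conc} gives $\|S\xi\|_\infty\le C\eta$, hence $\|(1+\lambda Q\xi)^{-1}-1\|_*\le C|\lambda|\eta$. Applying that lemma again proves the estimate on $\nu_\lambda(b)$. In particular $S\nu_\lambda=1+O(|\lambda|\eta)$, so $\|Q\nu_\lambda-1\|_*\le C|\lambda|\eta$. The same argument now shows that $\omega_\lambda(b)$ is bounded on the disc. Its derivative at zero is $\chi(b)$, and Cauchy's estimate gives the expansion.

By Lemmas \ref{lem:K}(iii) and \ref{lem:conc}, $K\mu=Q\mu+O(\e)=p\,(1+Q\xi+O(\rho))$. This compares $\nu$ with $\nu_1$. Then $s=Q\nu+O(\e)=Q\nu_1+O(\rho)$, which gives the remaining claims.
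\end{proof}

In particular $\omega(\M)\le C$, and
\begin{equation}\label{eq:quad}
Q_u\,\omega\,Q_{u'}=(1+O(\eta+\e))\,Q_{u+u'}\qquad(u,u'\ge\e/2).
\end{equation}
The same holds for $\omega_1$.

\subsection{Block analysis}

For $1\le L\le1/\e$ put $\tau=L\e$, and define the block kernels
\[
A_L=S\omega(K\omega)^{L-1}S,\qquad A^{(\lambda)}_L=(S\omega_\lambda S)^L .
\]
The derivative of $A_L^{(\lambda)}(x,y)$ at $\lambda=0$ is $\HH_\tau(x,y)\,e_L(x,y)$, where
\[
e_L(x,y)=\sum_{i=1}^L\chi\big(b^{x,y}_{(i-1/2)\e,\;\tau-(i-1/2)\e}\big).
\]
By Lemma \ref{lem:conc}, $|e_L|\le C\Lambda\eta$. Let $T_1=Q$, and let $T_L=\tau^{-d/2}e^{-c_0r/\sqrt\tau}$ for $L\ge2$, with $c_0$ from Lemma \ref{lem:stab}. The errors in the next lemma do not grow with $L$.

\begin{lemma}\label{lem:block}
For $|\lambda|\Lambda\eta\le c$,
\begin{itemize}
\item[(i)] $|A_L^{(\lambda)}-\HH_\tau\cdot(1+\lambda e_L)|\le C(|\lambda|\Lambda\eta)^2\,T_L$;
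\item[(ii)] $|A_L-A_L^{(1)}|\le C\Lambda\rho\,T_L$;
\item[(iii)] $A_L$ and $A_L^{(1)}$ are at least $c\tau^{-d/2}e^{-Cr^2/\tau}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $L=1$, (i) and (ii) restate Lemma \ref{lem:one}. For $L\ge2$ we use Lemma \ref{lem:stab} and its notation. Here $z$ is a complex variable.

(i) The function $\phi_\lambda=S\nu_\lambda=1+O(|\lambda|\eta)$ satisfies $A_1^{(\lambda)}\phi_\lambda=\phi_\lambda$. Therefore
\[
\V_\lambda(z)=\phi_\lambda(I-zA_1^{(\lambda)})\phi_\lambda-(I-zQ)
\]
is $C|\lambda|\eta$-admissible, and $A_L^{(\lambda)}=\phi_\lambda R_L[\V_\lambda]\phi_\lambda$. Thus $|A_L^{(\lambda)}|\le CT_L$ on a disc of radius $c/(\Lambda\eta)$. Cauchy's estimate proves (i).

(ii) Let $K'=K-Q$ and $F_j=S\omega(K'\omega)^jS$. By Lemma \ref{lem:K}(iii) and \eqref{eq:quad},
\[
|F_j|\le2(C\e)^jQ_{(1+Cj)\e}\le C(C'\e)^j\sigma^{-d}e^{-r/\sigma}.
\]
So $F(z)=\sum_{j\ge0}z^{j+1}F_j$ is analytic for $|z|<2$. Expanding each $K$ as $SS+K'$ gives
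\[
I+\sum_{L\ge1}z^LA_L=(I-F(z))^{-1}.
\]
Let $\phi=S\nu$. The identity $\nu=(K\nu)\,\omega$ reads $\nu=\omega S\phi+\omega K'\nu$. Iterating it and applying $S$ gives $F(1)\phi=\phi$. Put $\V(z)=\phi(I-F(z))\phi-(I-zQ)$. Then $A_L=\phi R_L[\V]\phi$. By Lemma \ref{lem:one}, $\phi=\phi_1+O(\rho)$ and $\V-\V_1$ is $C\rho$-admissible. Apply Lemma \ref{lem:stab} to $\V_1+\lambda'(\V-\V_1)$ for $|\lambda'|\le c/(\Lambda\rho)$. Cauchy's estimate in $\lambda'$ proves (ii).

(iii) By (i) and (ii), $A_1\ge Q/2$ everywhere, and $A_L\ge c\tau^{-d/2}$ for $r\le10\sqrt\tau$. By Lemma \ref{lem:K}(i), $A_{L+L'}\ge\frac12A_LA_{L'}$. If $r^2/\tau\ge L$, the claim follows from $A_L\ge4^{-L}Q_\tau$. If $1<r^2/\tau<L$, split $L$ into $l=\lceil r^2/\tau\rceil$ nearly equal parts. Restrict the intermediate points to balls of radius $\sqrt{\tau/l}$ around equally spaced points of a minimizing geodesic. This gives $A_L\ge c^l\tau^{-d/2}$. The proof for $A_L^{(1)}$ is identical.
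\end{proof}

\subsection{Multi-step analysis}

Fix $(n,x,y)$ with $t\le C\Lambda$, and let $\Theta=1/t+r^2/t^2$. By Lemma \ref{lem:heat}(ii) and the heat equation,
\begin{equation}\label{eq:delay}
\HH_{t'}(x,y)\le e^{C\Theta(t'-t)}\HH_t(x,y)\qquad(t'\ge t).
\end{equation}
A \emph{block partition} is a decomposition $n-1=L_1+\dots+L_J$ with
\[
1\le L_j\le\max\Big\{1,\frac{c_1}{\e(1+\Theta)}\Big\},
\]
where $c_1$ is a small constant. We write $\tau_j=L_j\e$. There is such a partition with $J\le C\min\{n,1+t+r^2/t\}\le C(\Lambda+n_*)$.

We dominate the tails by mixtures of heat kernels. For $L\ge2$, Lemma \ref{lem:heat}(i) gives
\[
(1+r^2/\tau)T_L\le C\sum_{i\ge1}e^{-ci}Q_{i\tau};
\]
it suffices to keep one term, with $i$ a large constant multiple of $1+r/\sqrt\tau$. Let $T_L'$ denote the left side, and let $T_1'=Q$. If $c_1$ is small enough, then for every block
\begin{equation}\label{eq:mix}
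T_{L_j}\le T'_{L_j}\le\sum_{i\ge1}\vartheta_{j,i}\,Q_{i\tau_j},\qquad\sum_{i\ge1}\vartheta_{j,i}\,e^{C\Theta(i-1)\tau_j}\le C',
\end{equation}
with $\vartheta_{j,i}\ge0$ and with $C$ the constant in \eqref{eq:delay}.

\begin{lemma}\label{lem:comp}
Take a block partition, times $t_0,\dots,t_J\ge0$, and complex kernels $B_j$ such that $|B_j-\HH_{\tau_j}\cdot(1+\lambda e_{L_j})|\le\delta T_{L_j}$. Then
\[
\frac{|SQ_{t_0}B_1Q_{t_1}\cdots B_JQ_{t_J}S|(x,y)}{\HH_t(x,y)}
\le\exp\Big(C\Big[|\lambda|\Lambda\eta+J(|\lambda|\Lambda\eta)^2+J\delta+\Theta\sum_jt_j\Big]\Big).
\]
\end{lemma}

\begin{proof}
Bound $|B_j|$ by $\HH_{\tau_j}|1+\lambda e_{L_j}|+\delta\sum_i\vartheta_{j,i}Q_{i\tau_j}$ and expand the product. Consider one term. Let $\mathcal J$ be the set of blocks in which the first summand was chosen, and let $t'\ge t$ be the total duration. Apart from its coefficient, the term equals
\[
\HH_{t'}(x,y)\;\mathbf E\prod_{j\in\mathcal J}|1+\lambda Y_j| .
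\]
Here $\mathbf E$ is the expectation over the Brownian bridge $(X_u)_{0\le u\le t'}$ from $x$ to $y$, with the sample fixed. The variable $Y_j$ is $e_{L_j}$ evaluated at the positions of $X$ at the two ends of block $j$.

Mark the midpoints of the $L_j$ steps of each block in $\mathcal J$. If block $j$ starts at or after time $u$, the Chapman--Kolmogorov identity gives
\[
\mathbf E[Y_j\mid\mathcal F_u]=\sum_{u'\text{ marked in block }j}\chi\big(b^{X_u,y}_{u'-u,\;t'-u'}\big),
\]
where $\mathcal F_u$ is the filtration of $X$. There are fewer than $n$ marked times. They are $\e$-separated, and those that occur here lie at least $\e/2$ from $u$ and from $t'$. So Lemma \ref{lem:conc} shows that, for any set $\mathcal J'\subset\mathcal J$ of blocks starting at or after $u$,
\begin{equation}\label{eq:key}
\Big|\mathbf E\Big[\sum_{j\in\mathcal J'}Y_j\Bigm|\mathcal F_u\Big]\Big|
\le C\eta\sum_{u'}\Big(\e+\frac\e{u'-u}+\frac\e{t'-u'}\Big)\le C\Lambda\eta .
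\end{equation}
Consider the Doob martingale of $\sum_{j\in\mathcal J}Y_j$ at the ends of the blocks. By \eqref{eq:key} and $|Y_j|\le C\Lambda\eta$, its initial value and its increments are $O(\Lambda\eta)$. Since $|1+a|\le\exp(\operatorname{Re}a+|a|^2/2)$, the Azuma--Hoeffding bound gives
\[
\mathbf E\prod_{j\in\mathcal J}|1+\lambda Y_j|\le\exp\big(C|\lambda|\Lambda\eta+CJ(|\lambda|\Lambda\eta)^2\big).
\]
Now apply \eqref{eq:delay} and sum over the terms. The sum factorizes over the blocks, and by \eqref{eq:mix} each block contributes at most $1+C\delta$.
\end{proof}

\begin{theorem}\label{thm:bound}
With probability at least $1-N^{-9}$, for all $n\ge1$ and all $x,y\in\M$,
\[
-C\mathcal E\le\log\frac{\hat H_n(x,y)}{\HH_t(x,y)}\le C(\mathcal E+\alpha),\qquad
\mathcal E=\Lambda\eta+\Lambda^2(\eta^2+\sigma^2)(\Lambda+n_*).
\]
The same bounds hold for $\hat H_n^{(1)}$, without the term $\alpha$.
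\end{theorem}

Since $n_*\le C/\sigma$, the quantity $\mathcal E$ is $\Lambda^3\beta$ plus a negligible term.

\begin{proof}
Suppose first that $t\le C\Lambda$. Take a block partition with $J\le C(\Lambda+n_*)$, and put $\Pi=SA_{L_1}\cdots A_{L_J}S$. By Lemma \ref{lem:block}, the kernels $A_{L_j}$ satisfy the hypothesis of Lemma \ref{lem:comp} with $\lambda=1$ and $\delta=C\Lambda^2(\eta^2+\e)$. The kernel $\hat H_n$ is obtained from $\Pi$ by replacing each of the $J+1$ junctions $SS$ by $K$.

\medskip\noindent
Step 1. Upper bound.
Use Lemma \ref{lem:K}(iii) at each junction, with $\kappa=C''\e\Theta+2\Lambda$ and $C''$ large. Expand, and apply Lemma \ref{lem:comp} to each term. A junction contributes a factor at most
\begin{equation}\label{eq:junction}
e^{C\e\kappa^2}+e^{-\kappa+C\Theta\e}\le e^{C\e\kappa^2}(1+\e).
\end{equation}
As $\e\Theta\le1+v^2$ and $J+1\le n$, we have $(J+1)\e\kappa^2\le C(J+1)\e\Lambda^2+C\alpha$. This proves the upper bound.

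\medskip\noindent
Step 2. Lower bound.
By Lemma \ref{lem:K}(i), $\hat H_n\ge e^{-C(J+1)\e}\Pi$. Use the bridge of duration $t$. Let $U_j$, $R_j$, $R_j'$ and $r_j$ be the values of $A_{L_j}/\HH_{\tau_j}$, $T_{L_j}/\HH_{\tau_j}$, $T'_{L_j}/\HH_{\tau_j}$ and $d_\M$ at the two ends of block $j$. Then $\Pi=\HH_t\,\mathbf E\prod_jU_j$ and $|U_j-1-Y_j|\le\delta R_j$. We claim that
\[
\log U_j\ge Y_j-C\delta(1+R_j').
\]
If $\delta R_j\le1/4$, this follows from $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. Otherwise $L_j\ge2$, and Lemma \ref{lem:block}(iii) gives $\log U_j-Y_j\ge-C(1+r_j^2/\tau_j)\ge-4C\delta R_j'$. By \eqref{eq:delay} and \eqref{eq:mix}, $\mathbf ER_j'\le C$. Jensen's inequality and \eqref{eq:key} now give $\log(\Pi/\HH_t)\ge-C\Lambda\eta-CJ\delta$.

\medskip\noindent
Step 3. Long times.
Choose $n_0$ with $n_0\e\asymp\Lambda$ such that $\mathrm{Vol}(\M)\HH_u=1+O(1/N)$ for $u\ge n_0\e$. By \eqref{eq:def}, $\hat H_n(x,y)/s(x)$ is an average over $z$ of $\hat H_{n-1}(z,y)/s(z)$. Since $s=1+O(\eta+\e)$, the bound at $n_0$, where $\alpha\le C\e^2$ and $n_*\le C$, extends to all $n>n_0$.

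The proof for $\hat H^{(1)}_n=SA^{(1)}_{L_1}\cdots A^{(1)}_{L_J}S$ is the same, with no junction errors.
\end{proof}

\section{Sharp thresholds}

The function $\Psi$ in \eqref{eq:Psi} is continuous, and positive for $v>0$. By dominated convergence and the Riemann--Lebesgue lemma, $\Psi(v)/v^2$ has a finite positive limit at $0$ and $\Psi(v)$ has one at $\infty$. Hence $n\Psi(v)\asymp n_*$, and $\Psi(v')/\Psi(v)\to1$ uniformly as $v'/v\to1$.

In this section $B>0$ is fixed and $m=\lceil\Lambda^{10}\rceil$. We cut a critical bridge into $m$ pieces, each short enough for second-order perturbation theory.

\subsection{Second-order analysis of short bridges}

\begin{lemma}\label{lem:short}
With probability at least $1-2N^{-40}$, uniformly over $(n,x,y)$ with $r\le1/\Lambda$ and $\sqrt k\le n_*\le2Bk/m$,
\[
\frac{\hat H_n^{(1)}(x,y)}{\HH_t(x,y)}=1-\frac{n\Psi(v)}{k\,p(x)}+o(1/m).
\]
If in addition $\alpha\le1$, the same holds for $\hat H_n$ with a further error $O(\alpha)$.
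\end{lemma}

\begin{proof}
Here $t\le r^2/n_*\le1$, so $n\le N^2$. Divide $\{1,\dots,n-1\}$ into $m$ consecutive intervals $I_a$ of nearly equal length. Refine this to a block partition with at most $Cn_*/m$ blocks in each $I_a$. Then $J\le Cn_*$ and $J\Lambda^2\eta^2\le C\Lambda^3/m$. Write
\[
Z(\lambda)=\hat H_n^{(\lambda)}(x,y)/\HH_t(x,y)=1+Z_1\lambda+Z_2\lambda^2+\cdots .
\]

\medskip\noindent
Step 1. Reduction to $Z_2$.
By Lemmas \ref{lem:block} and \ref{lem:comp}, $|Z(\lambda)|\le C$ for $|\lambda|\le\Lambda^{7/2}$. By \eqref{eq:key}, $Z_1=O(\Lambda\eta)$. Cauchy's estimate gives
\[
Z(1)=1+Z_2+O(\Lambda^{-21/2})=1+Z_2+o(1/m).
\]
To pass to $\hat H_n$, apply Lemma \ref{lem:comp} with $\lambda=1$ to $B_j=A^{(1)}_{L_j}+\lambda'(A_{L_j}-A^{(1)}_{L_j})$ for $|\lambda'|\le1/(J\Lambda\rho)$. The product is $O(\HH_t)$, so Cauchy's estimate gives $\Pi=\hat H_n^{(1)}+O(J\Lambda\rho)\HH_t$. Next, separate the leading term in the junction expansion \eqref{eq:junction}. This gives
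\[
e^{-CJ\e}\,\Pi\le\hat H_n\le e^{C(J\e\Lambda^2+\alpha)}\big(\Pi+CJ\e\,\HH_t\big).
\]
Since $J\le C/\sigma$, both $J\rho$ and $J\e$ are negligible. So the second assertion follows from the first.

\medskip\noindent
Step 2. Concentration of $Z_2$.
Let $Z_{2,a}$ be the coefficient of $\lambda^2$ when $\omega_\lambda$ is kept at the positions in $I_a$ and replaced by $dV$ elsewhere. We have $Z(\lambda)=\mathbf E\prod_j(1+\lambda Y_j+\lambda^2Y_j'+\cdots)$, where $\mathbf E|Y'_j|\le C\Lambda^2\eta^2$ by Lemma \ref{lem:block}(i), \eqref{eq:delay} and \eqref{eq:mix}. By \eqref{eq:key}, the expectation of $Y_j$ times any sum of later $Y_{j'}$ is $O(\Lambda^2\eta^2)$. The proof of \eqref{eq:key} does not restrict the block lengths, so this also holds with the intervals $I_a$ as blocks. Therefore, on $\Omega$,
\begin{equation}\label{eq:Za}
|Z_{2,a}|\le C\Lambda^3/m^2,\qquad Z_2=\sum_aZ_{2,a}+O(m\Lambda^2\eta^2).
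\end{equation}

Let $\zeta=(I-Q)\xi$. Expanding \eqref{eq:model} gives
\[
\omega_\lambda=dV+\lambda\chi-\lambda^2\big((Q\zeta)\chi+(I-Q)[(Q\xi)\zeta]\big)+\cdots .
\]
Let $b_i$ be the density of $X_{i\e}$, and $b_{i,i'}$ that of $(X_{i\e},X_{i'\e})$, for the bridge of duration $t$. Then
\begin{equation}\label{eq:explicit}
Z_{2,a}=\sum_{\substack{i,i'\in I_a\\ i<i'}}(\chi\otimes\chi)(b_{i,i'})-\sum_{i\in I_a}\chi(b_i\,Q\zeta)-\sum_{i\in I_a}\zeta\big((Q\xi)\,(I-Q)b_i\big).
\end{equation}
We use this formula as the definition off $\Omega$. It is a quadratic form in $\xi$ whose kernel is bounded by $Cn^2\sigma^{-2d}\le CN^6$. Hence $\E Z_{2,a}^2\le CN^{12}$.

These forms are local. Parametrize $\gamma$ on $[0,1]$ with constant speed. For $0<u<1$, the function
\[
z\mapsto(1-u)d_\M(x,z)^2+u\,d_\M(z,y)^2-u(1-u)r^2
\]
is nonnegative and vanishes at $\gamma(u)$. It is uniformly convex on a fixed small ball around $x$, and at least $c$ outside that ball. Lemma \ref{lem:heat}(i) therefore gives
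\begin{equation}\label{eq:tube}
b_i(z)\le N^C\exp\big(-c\,d_\M(z,\gamma(i/n))^2/t\big).
\end{equation}
Also $b_{i,i'}(z,z')\le C\sigma^{-d}\min\{b_i(z),b_{i'}(z')\}$. Let $\mathcal U_a$ be the ball of radius $3r/m$ around $\gamma(a/m)$. Both $(r/m)^2/t$ and $(r/m)^2/\e$ are at least $n_*/m^2$, which exceeds every power of $\Lambda$. So the kernel of $Z_{2,a}$ is $O(N^{-20})$ outside $\mathcal U_a\times\mathcal U_a$.

Replace $\xi$ by $\xi|_{\mathcal U_a}$ in $Z_{2,a}$, and truncate at twice the bound in \eqref{eq:Za}. This changes the value on $\Omega$ by $O(N^{-20})$. By Cauchy--Schwarz it changes the mean by $O(N^{-14})$. Each ball $\mathcal U_a$ meets boundedly many others, so the modified variables split into boundedly many independent families. By Hoeffding's inequality, on $\Omega$ and outside an event of probability $Ce^{-\Lambda^2}$,
\[
\Big|Z_2-\sum_a\E Z_{2,a}\Big|\le C\Lambda^4m^{-3/2}=o(1/m).
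\]
Take a union bound over $n$ and over an $N^{-10}$-net of the admissible pairs $(x,y)$. A net suffices because $\log\hat H_n^{(1)}$ and $\log\HH_t$ are $C/\e$-Lipschitz.

\medskip\noindent
Step 3. The mean.
Let $\mathsf C=(I-Q)^2p^{-1}(I-Q)^2$. By \eqref{eq:cov}, for continuous $F$ and $f$,
\[
\E(\chi\otimes\chi)(F)=\frac1N\int[\mathsf CF(z,\cdot)](z)\,dV(z),\qquad|\E\,\zeta((Q\xi)f)|\le\frac Ck\|f\|_{L^1}.
\]
By Lemma \ref{lem:bridge}, the last sum in \eqref{eq:explicit} has mean $O(\Lambda/k)$. In the middle sum use $Q\zeta=\sum_{j\ge1}Q^j\chi$. For $i\in I_a$ and $z\in\M$, put
\[
n'=n-i,\quad t'=n'\e,\quad j_i=\max I_a-i,\quad f_j=b^{z,y}_{j\e,\,t'-j\e},\quad h_j=\HH_{j\e}(z,\cdot).
\]
Then $b_{i,i+j}(z,\cdot)=b_i(z)f_j$, and $\|\mathsf Ch_j\|_\infty\le C\sigma^{-d}j^{-2}$ by Lemma \ref{lem:heat}(ii). Dropping the terms $h_j$ with $j>j_i$, we obtain
\begin{equation}\label{eq:mean}
k\,\E Z_{2,a}=\sum_{i\in I_a}\int b_i(z)\sum_{j=1}^{j_i}\sigma^d\,\mathsf C(f_j-h_j)(z)\,dV(z)+O(\Lambda).
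\end{equation}
By Step 2, the last $\lceil\Lambda^3\rceil$ intervals contribute $O(\Lambda^6/m^2)=o(1/m)$ to $\sum_a\E Z_{2,a}$. We discard them, so that $j\le2n'/\Lambda^3$ and $n'\ge n/m$. By \eqref{eq:tube} we may also assume $d_\M(z,\gamma(i/n))\le\Lambda\sqrt t$. Let $\mathbf v=2\sigma\nabla_z\log\HH_{t'}(z,y)$. By Lemma \ref{lem:heat}(iv), and since $t/r^2$ is negligible,
\[
|\mathbf v|=\sigma\,d_\M(z,y)/t'+O(\sigma)=(1+o(1))\,v .
\]

Use rescaled normal coordinates: $\tilde f(w)=\sigma^df(\exp_z\sigma w)$ for $|w|\le\Lambda$. Let $G_j(w)=(4\pi j)^{-d/2}e^{-|w|^2/4j}$. By Lemma \ref{lem:heat}(iv), $\tilde h_j=G_je^{\varphi_0}$ with $|\nabla^l\varphi_0|\le C\Lambda^2\e\,j^{1-l/2}$ for $0\le l\le4$. Define $\varphi_1$ by
\[
\frac{\HH_{t'-j\e}(\exp_z\sigma w,y)}{\HH_{t'}(z,y)}=\exp\Big(\frac{\mathbf v\cdot w}2-\frac{j|\mathbf v|^2}4+\varphi_1(w)\Big).
\]
Taylor expansion in time, using Lemma \ref{lem:heat}(iv) and $\partial_t\log\HH=|\nabla\log\HH|^2+\Delta\log\HH$, gives the first two of the bounds
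\[
|\varphi_1(0)|\le C\frac{j+j^2|\mathbf v|^2}{n'},\qquad|\nabla\varphi_1(0)|\le C\frac{j(|\mathbf v|+\sigma)}{n'},\qquad|\nabla^l\varphi_1|\le C\frac{\sigma^{l-2}}{n'}\quad(2\le l\le4).
\]
The third holds because the spatial derivatives of $\log\HH_{t'-j\e}$ are $O(1/t')$ near the diagonal. Since $\e\le1/n'$, it follows that $\tilde f_j=G_j(\cdot-j\mathbf v)e^{\varphi}$ with
\[
|\nabla^l\varphi|\le C\frac{j^{1-l/2}}{n'}\big(\Lambda^2+j|\mathbf v|^2\big)\le C\frac{j^{1-l/2}}{n'}\Big(\Lambda^2+\frac{|w-j\mathbf v|^2}j\Big).
\]
As $j/n'\le2\Lambda^{-3}$, the Gaussian absorbs $e^{|\varphi|}$. Hence, for $0\le l\le4$,
\begin{equation}\label{eq:flat}
\big|\nabla^l\big(\tilde f_j-G_j(\cdot-j\mathbf v)\big)\big|+\big|\nabla^l(\tilde h_j-G_j)\big|\le C\Lambda^2j^{1-(d+l)/2}/n' .
\end{equation}

Write $\mathsf C=[(I-Q)^2p^{-1}\bar Q^2](\e\Delta)^2$, where $\bar Q=\int_0^1Q_{u\e}\,du$. At $z$, the bracket is integration against a signed measure of bounded total variation. This measure has variation $O(e^{-c\Lambda^2})$ outside $\{|w|\le\Lambda\}$, where the integrand is at most $N^C$. It differs by $O(\sigma)$ in total variation from $p(z)^{-1}$ times its Euclidean counterpart. The operator $(\e\Delta)^2-\Delta_w^2$ has coefficients $O(\e\Lambda^2)$ and no term of order zero. Finally,
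\[
\|\Delta_w^2(G_j(\cdot-j\mathbf v)-G_j)\|_\infty\le Cj^{-2}|\mathbf v| .
\]
Together with \eqref{eq:flat}, these facts give
\[
\sigma^d\,\mathsf C(f_j-h_j)(z)=\frac{\big[(I-e^{\Delta_w})^4\big(G_j(\cdot-j\mathbf v)-G_j\big)\big](0)}{p(z)}+O\Big(\frac{\Lambda^2}{jn'}+\frac{\sigma v}{j^2}\Big).
\]
By Fourier inversion, the numerator is minus the $j$-th term of $\Psi(|\mathbf v|)$, and that term is $O(j^{-2})$. Insert this in \eqref{eq:mean} and sum over $j$, $i$ and $a$. The errors, including those from completing the series in $j$, add up to $O(\Lambda^4+n\sigma v+m\Lambda)=O(m\Lambda)$. Since $p(z)=p(x)+o(1)$, we conclude that
\[
\sum_a\E Z_{2,a}=-(1+o(1))\frac{n\Psi(v)}{k\,p(x)}+o(1/m).
\]
As $n\Psi(v)/k=O(1/m)$, the lemma follows.
\end{proof}

\subsection{The limit at the thresholds}

\begin{theorem}\label{thm:limit}
Fix $B>0$ and a compact set $\mathcal K$ of pairs $(x,y)$ with $y$ outside the cut locus of $x$. With probability at least $1-N^{-9}$, uniformly over $(n,x,y)$ with $\alpha+\beta\le B$:
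\begin{itemize}
\item[(i)] $|\log(\hat H_n(x,y)/\HH_t(x,y))|\le C(\alpha+\beta)+o(1)$;
\item[(ii)] if $(x,y)\in\mathcal K$, then \eqref{eq:limit} holds.
\end{itemize}
The terms $o(1)$ are bounded by a deterministic sequence tending to zero.
\end{theorem}

\begin{proof}
It suffices to argue along an arbitrary sequence of triples, and of samples in $\Omega$ that satisfy Lemma \ref{lem:short}. We may assume that $x$, $y$ and $\alpha$ converge.

We use the following fact. Suppose $(x,y)\in\mathcal K$, and let $\Gamma:[0,1]\to\M$ be paths from $x$ to $y$ with $\int|\dot\Gamma|^2=(1+o(1))r^2$. Then, as curves in the ambient space,
\begin{equation}\label{eq:H1}
\|\dot\Gamma-\dot\gamma\|_{L^2}=o(r).
\end{equation}
Indeed, if $r$ has a positive limit, every weak $H^1$ limit point is the unique minimizing geodesic, and convergence of the energies makes the convergence strong. If $r\to0$, then $\dot\Gamma/r$ and $\dot\gamma/r$ have $L^2$ norm $1+o(1)$ and a common mean of length $1-o(1)$. Both are therefore close to that mean.

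\medskip\noindent
Step 1. The sampling term.
We prove (i) and (ii), without the curvature term, for $\hat H_n^{(1)}$, and also for $\hat H_n$ if $\alpha\to0$. We write the proof for $\hat H_n$; for $\hat H_n^{(1)}$ replace $\omega$ by $\omega_1$. If $\beta\le\Lambda^{-4}$, Theorem \ref{thm:bound} suffices. So let $\Lambda^{-4}k\le n_*\le Bk$.

Split $n=n_1+\dots+n_m$ into nearly equal parts, and put $t_a=n_a\e$. With $z_0=x$ and $z_m=y$,
\[
\hat H_n(x,y)=\int\prod_{a=1}^m\hat H_{n_a}(z_{a-1},z_a)\prod_{a=1}^{m-1}\omega(dz_a).
\]
By \eqref{eq:quad}, the same integral with $\HH_{t_a}$ in place of $\hat H_{n_a}$ equals $(1+o(1))\HH_t(x,y)$. Let $r_a=d_\M(z_{a-1},z_a)$ and $\mathcal A=\sum_ar_a^2/t_a$. By Theorem \ref{thm:bound} and Lemma \ref{lem:heat}(i), both integrands are at most $\exp(Cm\Lambda-(1-\kappa)\mathcal A/4)$, where $\kappa=C\Lambda^2(\eta^2+\e)+C(m/n)^2$ is negligible. Moreover $\HH_t(x,y)\ge ce^{-r^2/4t}$, and $r^2/t\ge n_*$ exceeds every power of $\Lambda$. So the region $\mathcal A>(1+m^{-2})r^2/t$ contributes $o(\HH_t(x,y))$ to both integrals.

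On the remaining region, $\sum_ar_a\ge r$ gives
\[
\sum_at_a\Big(\frac{r_a}{t_a}-\frac rt\Big)^2\le\mathcal A-\frac{r^2}t\le\frac{r^2}{m^2t}.
\]
Hence the parameter $v$ of each piece is $(1+O(m^{-1/2}))v$. Each piece also has length at most $2r/m$, parameter $n_*$ equal to $(1+o(1))n_*/m$, and parameter $\alpha$ at most $C\alpha/m$. Lemma \ref{lem:short} applies to every piece, and the ratio of the two integrands is
\[
\exp\Big(-\frac{n\Psi(v)}k\cdot\frac1m\sum_{a=1}^m\frac1{p(z_{a-1})}+o(1)\Big).
\]
The exponent is always $O(\beta)+o(1)$. If $(x,y)\in\mathcal K$, apply \eqref{eq:H1} to the geodesic polygon through the $z_a$. The average of $1/p$ is then $\langle1/p\rangle_\gamma+o(1)$.

\medskip\noindent
Step 2. The curvature term.
Suppose that $\alpha$ has a positive limit, and let $\ell=r/n$. Then
\[
n\le C\sigma^{-2/3},\qquad v\ge c\sigma^{-1/3},\qquad n\ell^2=\alpha/v^2,\qquad n/v^2=r^2/\alpha\le C .
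\]
In particular $n\rho\to0$, so $Q(\omega Q)^{n-1}=(1+o(1))\hat H_n^{(1)}$. By Step 1 this is comparable to $\HH_t$ at $(x,y)$. Write this kernel and $\hat H_n$ as integrals over paths $x=z_0,z_1,\dots,z_n=y$. Let $c_i=\|z_i-z_{i-1}\|$ and $r_i=d_\M(z_{i-1},z_i)$. Both integrands are at most $\exp(Cn\Lambda-\sum_ic_i^2/4\e)$. So paths with $\sum_ic_i^2>n\ell^2+n\e\Lambda^2$ contribute $o(\HH_t(x,y))$.

On every other path $c_i^2\le2n\ell^2\le C/v^2$, and thus $r_i^2=(1+O(v^{-2}))c_i^2$. It follows that $\sum_ir_i^2\le(1+C\Lambda^2/v^2)n\ell^2$. Since $\sum_ir_i\ge n\ell$,
\[
\sum_i(r_i/\ell-1)^2\le Cn\Lambda^2/v^2\le C\Lambda^2,\qquad\frac1n\sum_i(r_i/\ell-1)^4\le C\Lambda^4/v^2\to0 .
\]
Let $e_i$ be the initial direction of step $i$. By Lemma \ref{lem:K}(ii), the logarithm of the ratio of the integrands is
\[
\frac\alpha{48}\cdot\frac1n\sum_i\Big(\frac{r_i}\ell\Big)^4\big(|\II(e_i,e_i)|^2+O(r_i)\big)+O(t+n\ell^2)=\frac\alpha{48}\cdot\frac1n\sum_i|\II(e_i,e_i)|^2+o(1).
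\]
This is always $O(\alpha)+o(1)$. If $(x,y)\in\mathcal K$, then by \eqref{eq:H1} the last average is $\langle|\II(e,e)|^2\rangle_\gamma+o(1)$. Combining this with Step 1 for $\hat H_n^{(1)}$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:iff}
For every sequence $n=n(N)\ge1$, the equivalence \eqref{eq:iff} holds. It also holds when the maximum in \eqref{eq:goal} is replaced by the supremum over $\M\times\M$.
\end{theorem}

\begin{proof}
The two conditions imply that $\alpha+\beta\to0$ uniformly in $(x,y)$. So Theorem \ref{thm:limit}(i) proves sufficiency.

Suppose that $\min\{n,1/t\}\ge ck$ along a subsequence. Then $t\to0$. Take a pair with $r^2=c'kt$, where $c'$ is a small constant. Then $r\le r_0/2$, $v\le1$, $\beta=c'$, and $\alpha=tv^4\to0$. By \eqref{eq:limit}, $\log(\hat H_n/\HH_t)$ stays below a negative constant at this pair.

Suppose instead that the second condition holds, but $n^3\sigma^2$ is bounded along a subsequence. A compact submanifold has $\II\not\equiv0$, so $|\II(e,e)|\ge c$ along some short geodesic segment. Take a pair on this segment with $r^4=c'n^3\sigma^2$. Then $\alpha=c'$ and $\beta\to0$. By \eqref{eq:limit}, the logarithm stays above a positive constant.

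Since $s\ge1/2$ and $\nu(\M)\le C$, every point of $\M$ is within $C\Lambda\sigma$ of a sample point. In both cases $r/\sigma=nv$ exceeds every power of $\Lambda$. Moving the pair to nearest sample points therefore changes its length by a factor $1+o(1)$ and its direction by $o(1)$. The failure persists on the sample.
\end{proof}

We can now verify the shortest time stated in the introduction. Let $t=N^{-a}$ with $a>0$. The first condition in \eqref{eq:iff} gives $\sigma\ll t^{3/4}$ and $\min\{n,1/t\}\ge t^{-1/2}$. The second then forces $Nt^{(3d+2)/4}\to\infty$, that is, $a<4/(3d+2)$. Conversely, for such $a$, the choice $n=\lceil\Lambda t^{-1/2}\rceil$, $\sigma^2=t/n$ satisfies Assumption \ref{as:sigma} and both conditions.

\section{Theoretical extensions}

\subsection{Varadhan's formula on the graph}

Recovering distances requires less than \eqref{eq:goal}, and it remains possible inside the window where \eqref{eq:goal} fails.

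\begin{corollary}
With probability at least $1-N^{-9}$, for all $n$ with $t\le1/2$,
\[
\sup_{x,y\in\M}\big|-4t\log\hat H_n(x,y)-d_\M(x,y)^2\big|\le C\Big(t\log\frac1t+\frac1{n^2}+\frac{\Lambda^3\min\{nt,1\}}{N\sigma^d}\Big).
\]
The right side tends to zero whenever $n\to\infty$ and $t\to0$. For $\sigma=N^{-3/(3d+2)}$ and $n=\lceil\sigma^{-2/3}\rceil$ it is $O(\Lambda^3N^{-4/(3d+2)})$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:heat}(i), $|4t\log\HH_t+r^2|\le Ct\log(1/t)$. Apply Theorem \ref{thm:bound}, noting that $t\alpha=r^4/n^2$ and $t\mathcal E\le t+\Lambda^3tn_*/k$.
\end{proof}

This is a guarantee for the diffusion-based distance. Estimators that reconstruct the manifold to high order converge faster \cite{ABL}.

\subsection{Semigroup approximation at all times}

\begin{corollary}
Let $f$ be bounded and measurable. With probability at least $1-N^{-9}$,
\[
\sup_{n\ge1}\max_i\Big|\sum_j(\tilde P^n)_{ij}f(x_j)-Q_{n\sigma^2}f(x_i)\Big|\le C\|f\|_\infty(\Lambda\eta+\Lambda^3\sigma^2).
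\]
For $\sigma=N^{-1/(d+4)}$ the rate is $N^{-2/(d+4)}$, up to logarithms.
\end{corollary}

\begin{proof}
We may assume $0\le f\le1$. Put $\mathcal E_0=\Lambda\eta+\Lambda^3\sigma^2$. The sum over $j$ equals $s(x_i)^{-1}\int\hat H_n(x_i,\cdot)f\,d\nu$. Where $r^2\le C\Lambda t$, Theorem \ref{thm:bound} gives $\hat H_n\ge(1-C\mathcal E_0)\HH_t$. Elsewhere $\HH_t\le1/N$. Since $\nu=(1+O(\eta+\e))(dV+\xi)$, the sum is at least
\[
(1-C\mathcal E_0)\big(Q_tf+Q_t(f\xi)\big)(x_i)-C/N .
\]
Bernstein's inequality and a net give $\|Q(f\xi)\|_\infty\le C\eta$, and hence $\|Q_t(f\xi)\|_\infty\le C\eta$ for all $t\ge\e$. This proves the lower bound. The upper bound follows by applying it to $1-f$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABL} E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51, 2023.
\bibitem{Aus} P. Auscher. Regularity theorems and heat kernel for elliptic operators. \emph{J. London Math. Soc.} 54, 1996.
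\bibitem{Poisson} L. Bungert, J. Calder, M. Mihailescu, K. Houssou, A. Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783.
\bibitem{CLY} S.-Y. Cheng, P. Li, S.-T. Yau. Heat equations on minimal submanifolds and their applications. \emph{Amer. J. Math.} 106, 1984.
\bibitem{CW22} X. Cheng, N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. \emph{Appl. Comput. Harmon. Anal.} 61, 2022.
\bibitem{CW} X. Cheng, N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383.
\bibitem{CL} R. Coifman, S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21, 2006.
\bibitem{Crane} K. Crane, C. Weischedel, M. Wardetzky. Geodesics in heat. \emph{ACM Trans. Graph.} 32, 2013.
\bibitem{Dav} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
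\bibitem{DWW} D. Dunson, H.-T. Wu, N. Wu. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.} 55, 2021.
\bibitem{GLV} N. Garc\'ia Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171.
\bibitem{GB} F. G\"obel, G. Blanchard. Volume doubling condition and a local Poincar\'e inequality on unweighted random geometric graphs. arXiv:1907.03192.
\bibitem{Gor} M. I. Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 1969.
\bibitem{GTG} P. Gupta, H.-S. Tran, S. Ghosh. Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry. arXiv:2611.29992.
\bibitem{Ham} R. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Comm. Anal. Geom.} 1, 1993.
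\bibitem{Hsu99} E. Hsu. Estimates of derivatives of the heat kernel on a compact Riemannian manifold. \emph{Proc. Amer. Math. Soc.} 127, 1999.
\bibitem{Hsu} E. Hsu. \emph{Stochastic Analysis on Manifolds}. AMS, 2002.
\bibitem{HeatGeo} G. Huguet et al. A heat diffusion perspective on geodesic preserving dimensionality reduction. \emph{NeurIPS}, 2023.
\bibitem{Sink} G. Huguet et al. Geodesic Sinkhorn for fast and accurate optimal transport on manifolds. arXiv:2211.00805.
\bibitem{Hui} G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. \emph{J. Differential Geom.} 31, 1990.
\bibitem{LL} T. Laux, J. Lelmi. Large data limit of the MBO scheme for data clustering: convergence of the dynamics. arXiv:2209.05837.
\bibitem{LY} P. Li, S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156, 1986.
\bibitem{LZ} X. Li, Q. S. Zhang. Matrix Li--Yau--Hamilton estimates under Ricci flow and parabolic frequency. arXiv:2306.10143.
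\bibitem{Lud} M. Ludewig. Strong short time asymptotics and convolution approximation of the heat kernel. arXiv:1607.05152.
\bibitem{PHATE} K. Moon et al. Visualizing structure and transitions in high-dimensional biological data. \emph{Nat. Biotechnol.} 37, 2019.
\bibitem{Rola} P. Rola. EntroPath: maximum entropy path ensemble embedding for manifold learning. arXiv:2607.06497.
\bibitem{SWW} O. Smolyanov, H. von Weizs\"acker, O. Wittich. Chernoff's theorem and discrete time approximations of Brownian motion on manifolds. \emph{Potential Anal.} 26, 2007.
\bibitem{Sol} J. Solomon et al. Convolutional Wasserstein distances. \emph{ACM Trans. Graph.} 34, 2015.
\bibitem{Var} S. R. S. Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. \emph{Comm. Pure Appl. Math.} 20, 1967.
\end{thebibliography}

\appendix
\section{Supporting lemmas}

\subsection{Classical heat kernel estimates}

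\begin{lemma}\label{lem:heat}
Let $\bar t=\min\{t,1\}$. The following hold on a closed manifold, for all $t>0$.
\begin{itemize}
\item[(i)] $c\,\bar t^{-d/2}e^{-r^2/4t}\le\HH_t\le C\min\{\bar t^{-d/2}e^{-r^2/5t},\ \bar t^{-d}e^{-r^2/4t}\}$.
\item[(ii)] $|\nabla^j_x\HH_t|\le C_j(r/t+t^{-1/2})^j\,\HH_t$ for each $j\ge1$. In particular $|\nabla^j_x\HH_t|\le C_jt^{-j/2}\HH_{Ct}$.
\item[(iii)] $\nabla_x^2\log\HH_t\ge-C/\bar t$ as a quadratic form.
\item[(iv)] There is $r_0>0$, smaller than the injectivity radius, such that $(4\pi t)^{d/2}e^{r^2/4t}\HH_t$ extends to a smooth positive function on $[0,1]\times\{r\le r_0\}$. This function equals $1+O(t+r^2)$.
\end{itemize}
\end{lemma}

For $t\le1$, (i) is in \cite{LY} and \cite[Theorem 5.3.4]{Hsu}, and (ii) is \cite[Corollary 1.2]{Hsu99}. Part (iii) follows from \cite{Ham} and (i); see also \cite[Theorem 1.4]{LZ}. Part (iv) is \cite[Theorem 1.1]{Lud}. For $t\ge1$, (i)--(iii) hold because $\HH_t$ is positive and converges to $1/\mathrm{Vol}(\M)$ exponentially fast in every $C^j$ norm.

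\subsection{Stability under divergence-form perturbations}

Let $g=\sigma^{-d}e^{-r/\sigma}$. A family of operators $\V(z)=V_0+U(z)$ is \emph{$\delta$-admissible} if:
\begin{itemize}
\item $V_0$ is multiplication by a continuous complex function with $|V_0|\le\delta$;
\item $U(z)$ is a continuous symmetric complex kernel, analytic in $|z|<2$, with $U(0)=0$ and $|U(z)|\le\delta g$;
\item $\V(1)$ annihilates the constants.
\end{itemize}
Let $R_L[\V]$ be the coefficient of $z^L$ in $R(z)=(I-zQ+\V(z))^{-1}$. For $L\ge1$ it has a continuous kernel.

\begin{lemma}\label{lem:stab}
There is $c_0>0$ such that, if $\V$ is $\delta$-admissible with $\delta\Lambda\le c$, then for $1\le L\le1/\e$ and $\tau=L\e$,
\[
|R_L[\V]|\le C\tau^{-d/2}e^{-c_0r/\sqrt\tau}.
\]
\end{lemma}

\begin{proof}
Fix $y_0\in\M$ and let $\psi=c_0\,d_\M(\cdot,y_0)/\sqrt\tau$, with $c_0\le1/6$ small. We use the norms $\|e^\psi f\|_{L^q}$ for $1\le q\le\infty$. On $\M\times\M$ we use the weight $e^{\psi(x)}$ and the measure $\sigma^{-d}e^{-r/3\sigma}dV\,dV$. Let
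\[
\sD f(x,y)=e^{-r/3\sigma}(f(y)-f(x)),\qquad\sD^*\Phi(x)=\int\sigma^{-d}e^{-2r/3\sigma}\big(\Phi(y,x)-\Phi(x,y)\big)\,dV(y).
\]
These operators are transposes of each other, and are uniformly bounded for all $q$. For $q\le q'$ put $\theta=\frac d2(\frac1q-\frac1{q'})$. A kernel that is $O(g)$ has $q\to q'$ norm at most $C\sigma^{-2\theta}$.

\medskip\noindent
Step 1. The free resolvent.
Lemma \ref{lem:heat} gives, for $u\ge\e/3$ and $i\le2$,
\begin{gather*}
\|Q_{Cu}\|_{q\to q'}\le C\bar u^{-\theta}e^{Cc_0^2u/\tau},\qquad|Q_u(I-Q)^i|\le C(\e/u)^iQ_{Cu},\\
|Q_uf(y)-Q_uf(x)|\le C\,d_\M(x,y)\,u^{-1/2}\big(Q_{Cu}|f|(x)+Q_{Cu}|f|(y)\big).
\end{gather*}
The last bound controls $\sD Q_u$. By duality, with $-\psi$ in place of $\psi$, it also controls $Q_u\sD^*$. Split $Q^j$ into three equal factors. For $j\ge1$, $i\le2$, $a,a'\in\{0,1\}$ and $\kappa=\theta+(a+a')/2$, we obtain
\[
\|\sD^aQ^j(I-Q)^i(\sD^*)^{a'}\|_{q\to q'}\le C\sigma^{-2\theta}j^{-\kappa-i}e^{j/2L}.
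\]
Here we used that $c_0$ is small and that $j\e\le j/L$.

Let $|z|\le e^{-1/L}$, $w=|1-z|\in[1/(2L),2]$, and $R_0=(I-zQ)^{-1}=\sum_jz^jQ^j$. Split the series at $j_0=\lceil1/w\rceil$ and sum its tail by parts twice. For $\kappa<1$ this gives
\[
\|\sD^a(R_0-I)(\sD^*)^{a'}\|_{q\to q'}\le C\sigma^{-2\theta}\big(j_0^{1-\kappa}+w^{-1}j_0^{-\kappa}+w^{-2}j_0^{-\kappa-1}\big)\le C\sigma^{-2\theta}w^{\kappa-1}.
\]
Direct summation gives $\|\sD R_0\sD^*\|_{q\to q}\le C\log(2L)\le C\Lambda$. Let $\sE f=(\sD f,\sqrt w\,f)$, with transpose $\sE^*$. In the $q\to q$ norms,
\[
\|R_0\|\le C/w,\qquad\|\sE R_0\|+\|R_0\sE^*\|\le Cw^{-1/2},\qquad\|\sE R_0\sE^*\|\le C\Lambda .
\]
If $U'=O(g)$ and $\theta\ge1/4$, then also
\[
\|U'R_0\|_{q\to q'}\le C\sigma^{-2\theta}w^{-3/4},\qquad\|U'R_0\sE^*\|_{q\to q'}\le C\sigma^{-2\theta}w^{-1/4}.
\]
To see this, write $R_0=I+(R_0-I)$. In the first term $U'$ supplies the whole gain $\theta$. In the second, $R_0-I$ supplies $1/4$ and $U'$ supplies the rest.

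\medskip\noindent
Step 2. The perturbed resolvent.
Since $\V(1)$ annihilates constants, $\V(1)f(x)=\int U(1)(x,y)(f(y)-f(x))\,dV(y)$. By symmetry, $\V(1)=\sD^*\big(-U(1)/2g\big)\sD$, where the middle factor acts by multiplication. For $|z|\le1$, the kernel $\V(z)-\V(1)$ is $O(\delta wg)$. Hence $\V(z)=\sE^*\mathsf M\sE$ with $\|\mathsf M\|_{q\to q}\le C\delta$. If $\delta\Lambda$ is small, then $R(z)$ exists on $|z|\le e^{-1/L}$, is analytic there, and equals
\[
R_0-R_0\sE^*\mathsf M\,(I+\sE R_0\sE^*\mathsf M)^{-1}\sE R_0 .
\]
Consequently $\|R\|_{q\to q}\le C/w$, and $\|U'R\|_{q\to q'}\le C\sigma^{-2\theta}w^{-3/4}$ whenever $U'=O(g)$ and $\theta\ge1/4$.

\medskip\noindent
Step 3. Extracting the coefficient.
The operator $(z\partial_z)^{2d}R$ is a finite sum of products $R(U_1R)\cdots(U_lR)$, with $1\le l\le2d$ and $U_i=O(g)$. Give each factor $U_iR$ the gain $\theta=d/(2l)\ge1/4$. Then
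\[
\|(z\partial_z)^{2d}R\|_{1\to\infty}\le C\sigma^{-d}w^{-1-3d/2}.
\]
The coefficient of $z^L$ in this operator is $L^{2d}R_L[\V]$. Apply Cauchy's formula on $|z|=e^{-1/L}$, where $w\asymp1/L+|\arg z|$. This gives
\[
\|R_L[\V]\|_{1\to\infty}\le C\sigma^{-d}L^{3d/2-2d}=C\tau^{-d/2}.
\]
Thus $e^{\psi(x)-\psi(y)}|R_L[\V](x,y)|\le C\tau^{-d/2}$. Taking $y=y_0$ proves the lemma.
\end{proof}

\end{document}
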